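# The Privacy Cost of Many Predictions with Majority Ensembling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the privacy cost of answering $Q$ adaptively chosen queries with the majority vote of $K$ teachers, each trained once by an $(\epsilon,\Delta)$-differentially private mechanism. Existing accounting pays for each query separately, although the teachers never change. We show that the true cost is that of publishing about $\min\{K,\sqrt Q\}$ teachers. Under pure differential privacy, the optimal loss is $\Theta(\min\{K,\sqrt Q\}\,\epsilon)$ for all $K$ and $Q$. Under approximate differential privacy, we determine it up to logarithmic factors, and in the main regime it is $\tilde\Theta(Q^{1/4}\epsilon)$. Non-adaptive queries cost only $O(\epsilon\log Q)$. The upper bounds come from data-dependent randomized response on one random committee. Our main results are the lower bounds, which hold even when the ensemble is far too large for fingerprinting to trace its members.

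## 1 Introduction

A model trained with differential privacy (DP) can be queried forever at no further cost. An ensemble of $K$ private models is more expensive, since publishing it incurs $K$-fold composition. One remedy is to hide the models and release only their vote.

Jiang, Zhang and Joshi (2024) studied a single such vote. They sought the best $(m\epsilon,\delta)$-private majority of $K$ private bits, where $m\ge1$ is the *privacy allowance*, and introduced Data-dependent Randomized Response Majority (DaRRM) to find it. To serve $Q$ queries, they compose $Q$ single-query guarantees. We ask for the optimal cost of the whole interaction.

**Problem 1.1 (Private Majority Ensembling over Many Queries).** Let $M_1,\dots,M_K$ be $(\epsilon,\Delta)$-DP mechanisms with independent coins. Each is run once on a dataset $\mathcal D$ and returns a teacher $h_i:\mathcal X\to\{\pm1\}$ on a finite domain $\mathcal X$. In round $t=1,\dots,Q$, an analyst chooses $x_t\in\mathcal X$ based on the earlier answers. An aggregator sees $x_t$ and the votes $h_1(x_t),\dots,h_K(x_t)$, and answers $a_t\in\{\pm1\}$. What is the least $m$ for which it can report every clear majority while keeping $(a_1,\dots,a_Q)$ $(m\epsilon,\delta)$-DP?

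As in the problem statement of Jiang et al., every mechanism may depend on every record, so parallel composition is unavailable.

If the queries are fixed in advance, one random committee of $O(\log Q)$ teachers answers all of them. Often they are not. When an ensemble generates a sequence token by token, for example, each query consists of the previous answers.

Interactive fingerprinting codes show that $O(k^2)$ adaptive queries can defeat a committee of size $k$ (Steinke & Ullman, 2015). This does not settle Problem 1.1. When $K\gg\sqrt Q$, an aggregator can consult so many teachers that none is traceable. Moreover, it need not pay for every teacher it consults, as Jiang et al. and Liu & Talwar (2019) show. Can a large ensemble therefore restore the logarithmic cost?

### 1.1 Our Contributions

We show that under pure DP it cannot, whatever its size. Under approximate DP, any polynomial saving over our upper bound would need $\exp(Q^{\Omega(1)})$ teachers.

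**One Committee for All Queries.** DaRRM with an explicit noise function, run on a single committee of $O(\sqrt Q)$ teachers, is accurate on all $Q$ queries (Theorem 3.1).

**A Tight Bound under Pure DP.** Every accurate aggregator has $m=\Omega(\min\{K,\sqrt Q\})$ (Theorem 4.1). The proof is a change of measure that charges the aggregator for its privacy allowance, where fingerprinting charges it for its number of samples.

**A Nearly Tight Bound under Approximate DP.** Up to constants, every accurate aggregator loses as much privacy as publishing $\min\{K,\sqrt Q\}$ teachers of parameter $\epsilon/L$, where $L\le1+\ln\min\{K,1/\Delta\}$ (Theorem 5.1).

Both lower bounds persist if the aggregator is given the teachers in full (Lemma 5.2). The table shows the allowance $m$ for $K\ge\sqrt Q$. Its last column assumes $\sqrt Q\epsilon^2\le\ln(1/\delta)\le\sqrt Q$ and the conditions on $\delta$ in the theorems.

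| | $\delta=0$ | $\delta>0$ |
|---|---|---|
| Composition over queries | at least $Q$ | at least of order $\sqrt{Q\ln(1/\delta)}$ |
| Our upper bound | $O(\sqrt Q)$ | $O(Q^{1/4}\sqrt{\ln(1/\delta)})$ |
| Our lower bound | $\Omega(\sqrt Q)$ | $\Omega(Q^{1/4}\sqrt{\ln(1/\delta)}/L)$ |

## 2 Background

### 2.1 Related Work

**Aggregating Private Mechanisms.** Jiang et al. (2024) optimize a single vote by linear programming, and prove a factor-2 privacy gain for i.i.d. mechanisms. Liu & Talwar (2019), Cohen et al. (2023) and Chaturvedi et al. (2026) test streams of private mechanisms at a cost independent of the number of runs. These testers halt at, or pay for, each positive answer. At a constant gap, the lower bound of Chaturvedi et al. gives an allowance logarithmic in the length of the stream. We know of no earlier bound for Problem 1.1 that is polynomial in $Q$ and applies to large ensembles.

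**Adaptive Data Analysis.** At constant accuracy, about $\sqrt Q$ samples suffice for $Q$ adaptive statistical queries (Dwork et al., 2015; Bassily et al., 2016; Dagan & Kur, 2022). Our upper bound applies this theory with the ensemble as the population. Its proof uses the monitor argument of Bassily et al., together with bounded noise as in Dagan & Kur.

**Fingerprinting.** Our hard teachers use a score in the style of Tardos (2008), and retire when it is large, as users do in Laarhoven et al. (2013) and Steinke & Ullman (2015). Lyu & Talwar (2024) use exponential tilts in fingerprinting. These arguments bound the size of a coalition or sample, whereas here the sample may be arbitrarily large. Our change of measure is related in spirit to the volume arguments of Hardt & Talwar (2010).

**The Price of Adaptivity.** Bun et al. (2017) separate adaptive from non-adaptive private query release exponentially, using specially designed queries. For linear queries on large datasets, Nikolov & Tang (2026) show that the separation is only polylogarithmic. Majority votes of private teachers exhibit an exponential separation.

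### 2.2 Preliminaries

A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(\mathcal D)\in E]\le e^\epsilon\Pr[M(\mathcal D')\in E]+\delta$ for all events $E$ and all adjacent $\mathcal D,\mathcal D'$.

**Theorem 2.1 (Composition; Kairouz et al., 2015, Theorem 3.4).** *Releasing the outputs of $k$ $(\epsilon,\Delta)$-DP mechanisms with independent coins is $(k\epsilon,k\Delta)$-DP. For every $\delta'\in(0,1]$, it is also $(k\epsilon^2/2+\epsilon\sqrt{2k\ln(1/\delta')},\,k\Delta+\delta')$-DP.*

An aggregator may be randomized and may remember everything it has seen. An analyst is any deterministic map from earlier answers to the next query. Fix a margin $\tau\in(0,1)$, and write $\bar h=\frac1K\sum_i h_i$.

**Definition 2.2 (Accuracy and Privacy).** An aggregator is *accurate* if, for all fixed teachers and every analyst, with probability at least $9/10$ it answers $a_t=\operatorname{sign}\bar h(x_t)$ in every round where $|\bar h(x_t)|\ge\tau$. It is *$(m\epsilon,\delta)$-private* if the transcript $a=(a_1,\dots,a_Q)$ is $(m\epsilon,\delta)$-DP for every analyst and all $(\epsilon,\Delta)$-DP mechanisms $M_1,\dots,M_K$.

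**Notation.** Throughout, $0<\epsilon\le1$, $0\le\Delta<1$ and $m\ge1$. The positive constants $c$ and $C$, and those hidden in asymptotic notation, depend only on $\tau$. We write
$$n=\min\{K,\sqrt Q\},\qquad \mathrm{Comp}(n,\epsilon,\delta)=\min\Big\{n\epsilon,\ n\epsilon^2+\epsilon\sqrt{n\ln(1/\delta)}\Big\},$$
with $\mathrm{Comp}(n,\epsilon,0)=n\epsilon$.

## 3 Private Majority with a Fixed Committee

The plain majority of a committee can change abruptly with one vote, which lets an analyst learn who is on the committee. We smooth the vote with a DaRRM noise function.

> **Algorithm 1: Committee DaRRM**
>
> 1. Set $k=\lceil260\sqrt Q/\tau^2\rceil$ and $\gamma(u)=\sin\big(\min\{\pi|u|/\tau,\ \pi/2\}\big)$.
> 2. Draw $I_1,\dots,I_k$ independently and uniformly from $[K]$, once.
> 3. On query $x_t$, compute $u_t=\frac1k\sum_j h_{I_j}(x_t)$.
> 4. With probability $\gamma(u_t)$, answer $\operatorname{sign}u_t$. Otherwise answer a uniformly random sign.

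**Theorem 3.1 (Upper Bound).** *Algorithm 1 is accurate. It is $(C\cdot\mathrm{Comp}(n,\epsilon,\delta),\,\delta)$-private whenever $2\min\{k,K\}\Delta\le\delta\le1/2$.*

The proof is in Appendix A.

**Interpretation.** The noise has a different job here than in a single vote. Privacy comes entirely from the size of the committee, and the noise protects accuracy by hiding its membership.

For non-adaptive queries no hiding is needed. By Hoeffding's inequality and a union bound, the plain majority of $\lceil2\ln(10Q)/\tau^2\rceil$ random teachers is accurate.

## 4 A Tight Lower Bound under Pure Differential Privacy

Both lower bounds use the *decoding analyst*. The domain $\mathcal X$ consists of the sign strings of length less than $Q$, and the query in round $t$ is $x_t=a_{<t}$.

**Theorem 4.1 (Pure DP).** *For all $K$ and $Q$, every accurate $(m\epsilon,0)$-private aggregator on this domain has $m\ge c\min\{K,\sqrt Q\}$. This holds even if privacy is required only for i.i.d. $\epsilon$-DP mechanisms.*

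**Interpretation.** When $\Delta=0$, Algorithm 1 is optimal up to a constant. For $m\ge C$ and $K\ge Cm$, an allowance of $m$ buys $\Theta(m^2)$ adaptive predictions, however many teachers are trained.

**The Hard Teachers.** Set
$$\kappa=\frac{1-\tau}4,\qquad \rho=\frac\kappa{100},\qquad s=\frac{40}\kappa,\qquad B=\sqrt{Q/\rho},\qquad c_0=\frac{\sqrt\rho}{8s}.$$
Draw $\theta\in\mathbb R^Q$ with density $q(\theta)=\prod_t e^{-|\theta_t|/s}/(2s)$. Given $\theta$, a *voter* has independent coins $\xi_1,\dots,\xi_Q\in\{\pm1\}$ with $\mathbb E\xi_t=\tanh\theta_t$. Different voters are independent given $\theta$. The voter's score along a string $a$ is
$$Z_t=\sum_{j\le t}a_j(\xi_j-\tanh\theta_j).$$
On query $a_{<t}$, it votes $\xi_t$ if $|Z_j|\le B$ for all $j<t$, and votes $+1$ otherwise. A voter is thus a function on $\mathcal X$.

We say that $a$ *retires* the voter if $\max_{t\le Q}|Z_t|>B$. For fixed $\theta$ and $a$, Kolmogorov's inequality gives
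$$\Pr[a\text{ retires the voter}]\le Q/B^2=\rho.\tag{1}$$
We say that $a$ *tracks* $\theta$ if $a_t\theta_t\ge1$ in at least $3Q/4$ rounds.

**Lemma 4.2 (Track or Retire).** *Let each teacher be a copy of a voter from a finite pool, where the assignment is independent of $\theta$ and the coins. If the aggregator is accurate, then with probability at least $4/5$ the transcript tracks $\theta$ or retires more than $\kappa K$ teachers.*

**Stability.** For a distribution $P$ on $\{\pm1\}^Q$, let $F_a(P)$ be the probability that the aggregator answers $a$ when the teachers' vote sequences are drawn in advance, i.i.d. from $P$. Call the aggregator *$R$-stable* if
$$F_a(P)\le e^RF_a(P')\quad\text{for all }a\text{ and all }P,P'\text{ with }e^{-1}P'\le P\le eP'.$$

**Lemma 4.3 (Privacy Implies Stability).** *An $(m\epsilon,0)$-private aggregator is $3m$-stable. Every aggregator for $K$ teachers is $K$-stable.*

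**Lemma 4.4 (Stable Aggregators Cannot Track).** *If the teachers of an $R$-stable aggregator are voters that are independent given $\theta$, then*
$$\Pr[a\text{ tracks }\theta]\le\exp(R-c_0\sqrt Q).$$

**Intuition.** Move each $\theta_t$ against the answer $a_t$ by about $1/\sqrt Q$. If $a$ tracks $\theta$, this moves $\theta$ toward the origin and multiplies its prior density by $e^{\Omega(\sqrt Q)}$. Retirement caps each voter's score, so the move changes the law of a vote sequence by at most a factor $e$. The likelihood of $a$ therefore changes by at most $e^R$. Total probability cannot exceed one, so $R=\Omega(\sqrt Q)$.

Stability also prevents many teachers from retiring, which rules out the other case of Lemma 4.2. The full proofs are in Appendix B.

## 5 A Lower Bound under Approximate Differential Privacy

The perturbation in Section 4 depends on the transcript. Under approximate DP, that argument would lose an additive $\delta$ for each of the $2^Q$ transcripts. We need a single secret bit that typical transcripts reveal.

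**Theorem 5.1 (Approximate DP).** *Let $L=1+\ln\min\{K/n,\,1/\Delta\}$, and suppose $0\le\delta\le c(\epsilon/L)^2$. Every accurate $(m\epsilon,\delta)$-private aggregator on the domain of Section 4 satisfies*
$$m\epsilon\ \ge\ c\cdot\mathrm{Comp}(n,\epsilon/L,\delta).$$

**Interpretation.** This is the bound of Theorem 3.1 with $\epsilon$ replaced by $\epsilon/L$. The two agree up to logarithmic factors whenever $K$ or $1/\Delta$ is polynomial in $Q$.

**Intuition.** We make a large ensemble behave like a small one. Split the teachers into $N=\Theta(n)$ blocks, and give each block two candidate voters. Each teacher picks a candidate with log-odds $\epsilon(G_j+b/2)$. Here $b\in\{\pm1\}$ is the secret, and $G_j$ is a random offset built into the mechanisms of block $j$.

If the offsets have size about $L/\epsilon$, most blocks are unanimous. This resembles the random thresholds of replicable algorithms (Impagliazzo et al., 2022). The identity of a block's favorite is nevertheless a randomized response of $b$, with parameter about $\epsilon/L$.

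There are now only $2N$ distinct voters, so Lemmas 4.2–4.4 force many favorites to retire. Retirement can be read from the transcript, which therefore reveals $\Omega(N)$ of these randomized responses. The full proof is in Appendix C.

**Access to the Teachers.** An aggregator that holds the teachers could evaluate them at other points. A one-time pad, used as in Hardt & Ullman (2014), shows that this does not help in the worst case.

**Lemma 5.2.** *Suppose that for every finite domain there is an accurate $(m\epsilon,\delta)$-private aggregator that is given $h_1,\dots,h_K$ in full. Then for every finite domain there is one that sees only the votes.*

The proof is in Appendix C.4.

## 6 Conclusion

Answering $Q$ adaptive majority queries costs as much privacy as publishing about $\min\{K,\sqrt Q\}$ teachers. This is tight up to constants under pure DP, and up to logarithmic factors under approximate DP. We do not know whether the factor $L$ can be removed. We have also treated the margin as fixed, and have not optimized the constants or their dependence on it.

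## A Details of Section 3

*Proof of Theorem 3.1.* Given the committee, the transcript is a post-processing of at most $\min\{k,K\}\le Cn$ distinct teachers. Privacy follows from Theorem 2.1, with $\delta'=\delta/2$ when $\delta>0$. For accuracy, fix the teachers and the analyst.

**Part I: One member has little influence.** Let $\tilde u_t$ be $u_t$ clipped to $[-\tau/2,\tau/2]$. The answer is $+1$ with probability $\sin^2\phi$, where
$$\phi=\frac\pi4+\frac{\pi\tilde u_t}{2\tau}\in[0,\pi/2].$$
Consider two committees that differ in one position. After any common history, their angles satisfy $|\phi-\phi'|\le\pi/(\tau k)$. The Bhattacharyya coefficient of their next answers is therefore
$$\sin\phi\sin\phi'+\cos\phi\cos\phi'=\cos(\phi-\phi')\ge1-\frac{\pi^2}{2\tau^2k^2}.$$
By induction over the rounds, the coefficient $\mathrm{BC}$ of the two transcript laws is at least $1-Q\pi^2/(2\tau^2k^2)$. Their total variation distance is at most $\sqrt{2(1-\mathrm{BC})}\le\zeta$, where $\zeta=\pi\sqrt Q/(\tau k)$.

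**Part II: An error correlates with the committee.** The transcript $a$ determines the queries. If it misreports a majority of margin at least $\tau$, let $T$ be the first such round and put
$$f_a(i)=a_T\big(h_i(x_T)-\bar h(x_T)\big).$$
Otherwise put $f_a=0$. In both cases $|f_a|\le2$ and $\sum_if_a(i)=0$.

On an error, $a_T\bar h(x_T)\le-\tau$. Also $a_Tu_T>-\tau/2$ almost surely, because $\gamma(u)=1$ for $|u|\ge\tau/2$. Hence
$$\frac\tau2\Pr[\text{error}]\le\frac1k\sum_j\mathbb Ef_a(I_j).$$
Let $a'$ be the transcript obtained when $I_j$ is replaced by an independent copy. It is independent of $I_j$, so $\mathbb Ef_{a'}(I_j)=0$. Conditioning on the committee and the copy, Part I gives $\mathbb Ef_a(I_j)\le4\zeta$. Thus $\Pr[\text{error}]\le8\zeta/\tau\le8\pi/260<1/10$. ∎

## B Details of Section 4

For a teacher $h$, write $h[a]=(h(a_{<t}))_{t\le Q}$ for its votes along $a$. Fix the aggregator's coins. By induction on $t$, it answers $a$ on teachers $h_1,\dots,h_K$ if and only if it answers $a$ when fed the fixed sequences $h_1[a],\dots,h_K[a]$. Consequently, for i.i.d. random teachers,
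$$\Pr[\text{the transcript is }a]=F_a(\text{law of }h[a]).\tag{2}$$

### B.1 Proof of Lemma 4.2

Call round $t$ *bad* if $|\theta_t|<1$, or if more than $\kappa K$ teachers have $\xi_t\ne\operatorname{sign}\theta_t$. We have $\Pr[|\theta_t|<1]\le1/s$. For each teacher,
$$\Pr[\xi_t\ne\operatorname{sign}\theta_t]=\mathbb E\frac1{1+e^{2|\theta_t|}}\le\mathbb Ee^{-2|\theta_t|}=\frac1{1+2s}.$$
By Markov's inequality, a round is bad with probability at most $1/s+1/(2s\kappa)\le1/40$. So more than $Q/4$ rounds are bad with probability at most $1/10$. Accuracy fails with probability at most $1/10$.

Suppose neither event occurs, and at most $\kappa K$ teachers retire. In each round that is not bad, at least $(1-2\kappa)K$ votes equal $\operatorname{sign}\theta_t$. The margin is then at least $1-4\kappa=\tau$, so $a_t\theta_t=|\theta_t|\ge1$. Hence $a$ tracks $\theta$. ∎

### B.2 Proof of Lemma 4.3

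Let $e^{-1}P'\le P\le eP'$. Then $P^{\otimes K}\le e^KP'^{\otimes K}$, which gives the second claim.

For the first, let $J=\lceil2/\epsilon\rceil\le3/\epsilon$ and $P_j=P+\frac jJ(P'-P)$ for $0\le j\le J$. Pointwise,
$$|P_{j+1}-P_j|\le\frac{e-1}J\min\{P,P'\}\le\epsilon\min\{P_j,P_{j+1}\}.$$
Consider a mechanism on one-bit datasets that draws $y$ from $P_j$ or $P_{j+1}$, according to the bit. It returns the teacher that votes $y_t$ on every query of length $t-1$. This mechanism is $\epsilon$-DP. Using it for all $K$ teachers gives $F_a(P_j)\le e^{m\epsilon}F_a(P_{j+1})$. Chaining these inequalities gives $F_a(P)\le e^{3m}F_a(P')$. ∎

### B.3 Proof of Lemma 4.4

Let $P_{\theta',\theta,a}$ be the law of $h[a]$ for a voter whose coins have means $\tanh\theta'_t$, but whose score is computed with $\theta$. By (2), the pair $(\theta,a)$ has joint density $q(\theta)F_a(P_{\theta,\theta,a})$. Put $\eta=1/(4B)$.

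**Part I: The shift changes each voter's law by a bounded factor.** Fix $\theta$ and $a$, and let $\theta'=\theta-\eta a$. The laws $P_{\theta',\theta,a}$ and $P_{\theta,\theta,a}$ have the same support. For $y$ in this support, let $T$ be the first round with $|Z_T|>B$, or $T=Q$ if there is none. The votes equal the coins through round $T$ and are deterministic afterwards.

A coin of mean $\tanh\theta_t$ equals $y_t$ with probability $e^{\theta_ty_t}/(2\cosh\theta_t)$. Therefore
$$\ln\frac{P_{\theta',\theta,a}(y)}{P_{\theta,\theta,a}(y)}=\sum_{t\le T}\big(-\eta a_ty_t-\ln\cosh\theta'_t+\ln\cosh\theta_t\big).$$
Since $0\le(\ln\cosh)''\le1$, Taylor's theorem shows that this sum is within $Q\eta^2/2$ of $-\eta Z_T$. Now $|Z_T|\le B+2\le2B$ and $Q\eta^2/2=\rho/32$. So the log-ratio lies in $[-1,1]$.

**Part II: Change of measure.** We apply stability and then substitute $\theta'=\theta-\eta a$, separately for each $a$:
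$$\mathbb E\,\frac{q(\theta-\eta a)}{q(\theta)}=\sum_a\int q(\theta-\eta a)F_a(P_{\theta,\theta,a})\,d\theta\le e^R\int q(\theta')\sum_aF_a(P_{\theta',\theta'+\eta a,a})\,d\theta'.$$
We claim that the inner sum equals one. Fix $\theta'$, and consider modified voters with coins of mean $\tanh\theta'_t$ and score increments
$$a_t\big(\xi_t-\tanh(\theta'_t+\eta a_t)\big).$$
Given its coins, such a voter's vote in round $t$ depends only on $a_{<t}$, so it is a valid teacher. Its votes along $a$ have law $P_{\theta',\theta'+\eta a,a}$. By (2), the summands are the transcript probabilities for i.i.d. modified voters, which proves the claim. The expectation above is therefore at most $e^R$.

If $a$ tracks $\theta$, then, since $\eta\le1$,
$$\ln\frac{q(\theta-\eta a)}{q(\theta)}=\frac1s\sum_t\big(|\theta_t|-|\theta_t-\eta a_t|\big)\ge\frac\eta s\Big(\frac{3Q}4-\frac Q4\Big)=c_0\sqrt Q.$$
Markov's inequality completes the proof. ∎

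### B.4 Proof of Theorem 4.1

Let the teachers be $K$ voters, independent given $\theta$, and let $W$ be the number that retire.

Fix $\theta$ and $a$, and write $P=P_{\theta,\theta,a}$. Retirement is determined by the votes along $a$, so it corresponds to a set $E\subseteq\{\pm1\}^Q$. By (1), $P(E)\le\rho$. The distribution
$$P'(y)=\frac{2^{\mathbb I\{y\in E\}}P(y)}{1+P(E)}$$
is within a factor 2 of $P$. Lemma 4.3 gives
$$\mathbb E\big[2^W\,\mathbb I\{\text{the transcript is }a\}\mid\theta\big]=(1+P(E))^KF_a(P')\le e^{\rho K+3m}F_a(P_{\theta,\theta,a}).$$
Summing over $a$ and averaging over $\theta$ yields $\mathbb E2^W\le e^{\rho K+3m}$. Hence $\Pr[W>\kappa K]\le e^{3m-\kappa K/2}$.

Combining this with Lemmas 4.2 and 4.4, and using $c_0\le\kappa/2$, we get
$$\tfrac45\le e^{3m-c_0\sqrt Q}+e^{3m-\kappa K/2}\le2e^{3m-c_0n}.$$
Thus $c_0n\le3m+\ln(5/2)\le4m$. ∎

## C Details of Section 5

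**Roadmap.** Section C.1 constructs the mechanisms. Section C.2 shows that the transcript reveals many randomized responses of the secret. Section C.3 converts this into a bound on the privacy loss, proving Theorem 5.1.

### C.1 The Mechanisms

Let $N=\lfloor c_0n/5\rfloor$. If $N=0$, the theorem follows from $m\ge1$ and $\mathrm{Comp}(n,\epsilon/L,\delta)\le n\epsilon$. So assume $N\ge1$, which gives $c_0n/10\le N\le K$. Split $[K]$ into $N$ blocks of size at most $2K/N$. Put
$$\ell_1=\ln\frac{4K}{\rho N},\qquad \ell_2=1+\ln\frac1\Delta,\qquad \ell=\min\{\ell_1,\ell_2\},\qquad \alpha=\frac{\rho\epsilon}{4\ell},\qquad r=\tanh\frac\alpha2,$$
with $\ell_2=\infty$ when $\Delta=0$. Then $1\le\ell\le CL$, so $r\ge c\epsilon/L$.

Let $\sigma(u)=1/(1+e^{-u})$. Define $\psi(u)$ to be $0$ for $u\le-\ell_2$, to be $1$ for $u\ge\ell_2$, and to be $\sigma(u)$ otherwise.

An *instance* consists of $\theta$, two voters $(j,+)$ and $(j,-)$ for each block $j$, and integers $G_1,\dots,G_N$. We draw the $G_j$ independently of everything else, with $\Pr[G_j=g]\propto e^{-\alpha|g|}$.

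The dataset is a bit $b\in\{\pm1\}$. Put $u_j=\epsilon(G_j+b/2)$. Each mechanism in block $j$ independently returns voter $(j,+)$ with probability $\psi(u_j)$, and otherwise returns voter $(j,-)$.

**Lemma C.1.** *For every fixed instance, these mechanisms are $(\epsilon,\Delta)$-DP.*

*Proof.* The function $\psi$ is nondecreasing and satisfies $\psi(-u)=1-\psi(u)$. It therefore suffices to show $\psi(u+\epsilon)\le e^\epsilon\psi(u)+\Delta$ for all $u$.

If $u>-\ell_2$, then $\psi(u)\ge\sigma(u)$, while
$$\psi(u+\epsilon)\le\sigma(u+\epsilon)+e^{-\ell_2}\le e^\epsilon\sigma(u)+\Delta.$$
If $u\le-\ell_2$, then $u+\epsilon\le0$, so $\psi(u+\epsilon)\le\sigma(u+\epsilon)\le e^{1-\ell_2}=\Delta$. ∎

Define
$$v_j=\mathbb I\{a\text{ retires }(j,+)\}-\mathbb I\{a\text{ retires }(j,-)\}.$$
For a fixed instance, $v$ is a function of the transcript. Write $\Pr_\pm$ for probability under $b=\pm1$ with a random instance. Averaging the privacy guarantee over instances gives
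$$\Pr\nolimits_+[v\in E]\le e^{m\epsilon}\Pr\nolimits_-[v\in E]+\delta\quad\text{for all }E.\tag{3}$$

### C.2 What the Transcript Reveals

**Lemma C.2.** *We have $v_j=w_jd_j$, where the $w_j$ are i.i.d. signs of mean $br$, and $d\in\{-1,0,1\}^N$ is independent of $w$ with a law that does not depend on $b$. The counts $n_\pm=|\{j:d_j=\pm1\}|$ satisfy*
$$\mathbb En_+\ge35\rho N,\qquad\mathbb En_-\le2\rho N,\qquad\mathbb E(1+x)^{n_-}\le e^{2\rho xN}\quad\text{for all }x\ge0.$$

*Proof.* **Part I: Independence.** Let $w_j=\operatorname{sign}u_j$, and write $|u_j|=\epsilon(g_j+\frac12)$ with $g_j\in\{0,1,\dots\}$. The event $(w_j,g_j)=(b,g)$ means $G_j=bg$. The event $(w_j,g_j)=(-b,g)$ means $G_j=-b(g+1)$. Their probabilities are proportional to $e^{-\alpha g}$ and $e^{-\alpha(g+1)}$, respectively. Hence $w_j$ and $g_j$ are independent, $\mathbb Ew_j=br$, and $\Pr[g_j\ge g]=e^{-\alpha g}$.

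Call $(j,w_j)$ the *favorite* of block $j$, and call $(j,-w_j)$ its *rival*. Put
$$d_j=\mathbb I\{\text{the favorite retires}\}-\mathbb I\{\text{the rival retires}\},$$
so that $v_j=w_jd_j$.

Given $G$ and $\theta$, the favorites and rivals are i.i.d. voters. Each teacher in block $j$ picks the rival with probability $\psi(-|u_j|)$, which depends only on $g_j$. So the experiment, described in terms of favorites and rivals, has the same law for every value of $w$ and $b$. In particular, so does $d$.

**Part II: Few blocks are spoiled.** Let $V_j$ indicate that some teacher in block $j$ picks the rival. We have
$$\Pr[|u_j|<\ell]\le\alpha\lceil\ell/\epsilon\rceil\le\rho/2.$$
Suppose $|u_j|\ge\ell$. If $\ell=\ell_2$, the rival is never picked. If $\ell=\ell_1$, it is picked by some teacher with probability at most $(2K/N)e^{-\ell_1}=\rho/2$. Thus the independent indicators $V_j$ have means at most $\rho$.

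Call block $j$ *spoiled* if $V_j=1$ or its rival retires, and let $U$ count the spoiled blocks. Condition on $G$, the assignment of voters to teachers, $\theta$, and the transcript. The rivals that nobody picked had no effect on the transcript, so they are still independent voters. By (1), each retires with probability at most $\rho$. Therefore $\mathbb EU\le2\rho N$, and
$$\mathbb E(1+x)^U\le(1+\rho x)^N\,\mathbb E(1+x)^{\sum_jV_j}\le e^{2\rho xN}.$$
Since $n_-\le U$, both bounds on $n_-$ follow.

**Part III: Many favorites retire.** Fix the assignment of voters to teachers. Copying votes according to this assignment and then running the aggregator defines an aggregator for $2N$ independent voters. It is $2N$-stable by Lemma 4.3. Since $c_0\sqrt Q\ge5N$, Lemma 4.4 bounds the probability of tracking by $e^{-3N}<1/20$.

By Lemma 4.2, with probability at least $3/4$, more than $\kappa K$ teachers retire. On this event, at least $\kappa N/2$ blocks contain a retired teacher. Any such block that is not spoiled has $d_j=1$. Hence
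$$\mathbb En_+\ge\tfrac38\kappa N-2\rho N\ge35\rho N.\qquad∎$$

### C.3 Proof of Theorem 5.1

Let $\Lambda=\ln(1/\delta)$, with $\Lambda=\infty$ if $\delta=0$. Recall that $c\epsilon/L\le r\le1$. By taking the constant in the hypothesis on $\delta$ small enough, we may assume
$$\Lambda\ge\rho^{-3},\qquad\delta\le\rho,\qquad\delta^{5/8}\le\rho r/20.$$
For $z\in(0,1/2]$ to be chosen, put $x=rz$ and $\Phi=\prod_j(1+zv_j)$. By Lemma C.2, $\mathbb E_\pm\Phi=\mathbb E\prod_j(1\pm xd_j)$. In particular,
$$\mathbb E_-\Phi\le\mathbb E(1+x)^{n_-}\le e^{2\rho xN}.\tag{4}$$

**Case 1: $r^2N\le\Lambda$.** Take $z=\min\{1/2,\ \sqrt{\Lambda/N}/20\}$. For $0\le x\le1/2$ we have $\ln(1+x)\ge x/2$ and $\ln(1-x)\ge-2x$. Jensen's inequality gives
$$\mathbb E_+\Phi\ge\exp\big(\tfrac x2\,\mathbb En_+-2x\,\mathbb En_-\big)\ge e^{4\rho xN}.$$
Conditioning on $d$ and expanding each factor $(1+zv_j)^4$ gives
$$\mathbb E_+\Phi^4\le(1+8rz+7z^2)^N\le e^{\Lambda/2},$$
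because $rzN\le\Lambda/20$ and $z^2N\le\Lambda/400$.

Consider the positive part of the signed measure $\Pr_+-e^{m\epsilon}\Pr_-$ on values of $v$. It is dominated by $\Pr_+$, and by (3) it has mass at most $\delta$. Hölder's inequality therefore gives
$$\mathbb E_+\Phi\le e^{m\epsilon}\,\mathbb E_-\Phi+\delta^{3/4}(\mathbb E_+\Phi^4)^{1/4}\le e^{m\epsilon+2\rho xN}+\delta^{5/8}.$$
Since $zN\ge1/20$, we have $\delta^{5/8}\le\rho xN$. Also $e^{4y}-y\ge e^{3y}$ for $y\ge0$. Taking $y=\rho xN$, we conclude that
$$m\epsilon\ge\rho xN\ge\frac{\rho r}{20}\min\{N,\sqrt{N\Lambda}\}\ge\frac\rho{40}\,\mathrm{Comp}(N,r,\delta).$$

**Case 2: $r^2N>\Lambda$.** Take $z=\rho r$. The sum $\sum_jd_j$ is at most $N$ and has mean at least $33\rho N$. So it is at least $10\rho N$ with probability at least $23\rho$.

Given such a $d$ and $b=+1$, the sum $\sum_jv_j$ has mean at least $10\rho rN$ and variance at most $N$. Since $r^2N>\rho^{-3}$, Chebyshev's inequality shows that it is at least $5\rho rN$ with probability at least $1/2$. In that case
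$$\ln\Phi\ge z\sum_jv_j-z^2N\ge4\rho xN.$$
The event $\{\Phi\ge e^{4\rho xN}\}$ thus has probability at least $11\rho$ under $\Pr_+$. By (4), it has probability at most $e^{-2\rho xN}$ under $\Pr_-$. Now (3) gives $e^{m\epsilon}\ge10\rho\,e^{2\rho xN}$.

Since $\rho xN=\rho^2r^2N\ge1/\rho$, we have $10\rho\,e^{\rho xN}\ge1$. Therefore
$$m\epsilon\ge\rho^2r^2N\ge\frac{\rho^2}2\,\mathrm{Comp}(N,r,\delta).$$

In both cases the theorem follows, because $N\ge cn$ and $r\ge c\epsilon/L$. ∎

### C.4 Proof of Lemma 5.2

Let $\mathcal H=\{\pm1\}^{\mathcal X}$. Let $\mathcal A$ be the assumed aggregator on the domain of pairs $(t,Y)$, where $t\in[Q]$ and $Y\in\{\pm1\}^{[K]\times\mathcal H}$. For a name $\nu\in\mathcal H$ and a key $\omega\in\{\pm1\}^Q$, define the teacher $f_{i,\nu,\omega}(t,Y)=Y_{i,\nu}\,\omega_t$.

The new aggregator draws independent uniform names $\nu_i$ and keys $\omega_i$, and gives $\mathcal A$ the teachers $f_{i,\nu_i,\omega_i}$. In round $t$, it sets $Y_{i,\nu_i}=h_i(x_t)\,\omega_{i,t}$ and fills the other entries of $Y$ with fresh uniform signs. It returns the answer of $\mathcal A$ on $(t,Y)$. This uses only the votes.

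Compare this with a second experiment. Draw independent uniform permutations $\Pi_i$ of $\mathcal H$, and independent uniform keys $\omega_{i,h}$ for all $i\in[K]$ and $h\in\mathcal H$. Replace teacher $h_i$ by $f_{i,\Pi_i(h_i),\omega_{i,h_i}}$. Replace query $x_t$ by $(t,Y)$, where
$$Y_{i,\Pi_i(h)}=h(x_t)\,\omega_{i,h,t}\quad\text{for all }i\text{ and }h.$$
For fixed teachers and a fixed analyst, $\mathcal A$ has the same view distribution in both experiments. Indeed, its names and keys are uniform, and every entry with $h\ne h_i$ is masked by a fresh key bit.

For fixed permutations and keys, the second experiment has a deterministic analyst, post-processed $(\epsilon,\Delta)$-DP mechanisms, and the original votes. The accuracy and privacy guarantees of $\mathcal A$ apply to it. Averaging over the permutations and keys transfers both guarantees to the new aggregator. ∎
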